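\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ku}{\overline K}
\newcommand{\Kl}{\underline K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}

\begin{document}
\title{Exact Recovery of Clusters That Touch\\ Along a Zero-Density Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The clusters of a density may touch, with only a lower dimensional set of zeros between them. We ask when every one of $n$ independent observations can still be assigned to its own cluster. We treat finitely many clusters in $[0,1]^d$, $d\ge2$, whose boundaries have H\"older smoothness $\beta>1$. On each cluster the density is a power of a function defining the boundary, times a positive weight of smoothness $s\in[0,\beta-1]$.

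For every such configuration, we study the minimax number of errors over densities with the same orders of vanishing and, up to a constant, no more contact between clusters. We bound it above and below by one explicit geometric function, evaluated at arguments that differ by logarithmic factors. A polynomial-time procedure attains the upper bound. It needs the constants of the smoothness class, but not the number of clusters, their orders or their contact. For two clusters that share a piece of boundary and vanish to orders $\Kl\le\Ku$, exact recovery in this minimax sense is possible if
\[
\Ku-\Kl+\frac{s}{s+1}(\Kl-1)_+>\frac{d-1}{\beta},
\]
and impossible otherwise, except that equality is left undecided when $\Kl=1$ and $s>0$.
\end{abstract}

\section{Introduction}

Our problem is to decide on which side of a zero-density region each observation lies. Let $f$ be a continuous density on $M=[0,1]^d$, and let $S_0=f^{-1}(\{0\})$. Luo, MacEachern and Peruggia \cite{LMP} gave conditions under which empty covering balls detect $S_0$, even if it has lower dimension and so leaves no hole in the support. They point to segmentation as an application. Their theorem says nothing about the balls next to $S_0$, and it is there that a segmentation can go wrong.

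We call the connected components of $\{f>0\}$ \emph{clusters}. A procedure achieves \emph{exact recovery} if, with probability tending to one, it partitions an i.i.d.\ sample into clusters without a single error. This is easy when the clusters are a fixed distance apart. We determine when it is possible for clusters with smooth boundaries that touch.

\begin{example}\label{ex:circle}
Let $\psi(x)=\frac1{16}-\|x-(\frac12,\frac12)\|^2$ on $[0,1]^2$, and let $f\propto\psi_+^{K_1}+\psi_-^{K_2}$. The support is the whole square, and $S_0$ is a circle between two clusters. Suppose that a procedure has to work for all similar densities whose cluster boundaries have bounded curvature. Corollary~\ref{cor:threshold} gives three different answers.

If $K_1=K_2=4$, and the density is only known to lie between two multiples of $\dist(x,S_0)^4$, then about $n^{1/11}$ errors are unavoidable. If the ratio of the density to $\dist(x,S_0)^4$ is also Lipschitz on each cluster, then the probability of making any error can be reduced to $n^{-1/4}$, up to logarithms. If $K_1=2$ and $K_2=4$, then exact recovery is possible from two-sided bounds on each cluster alone.
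\end{example}

Our approach replaces covering balls by thin layers parallel to a candidate boundary. A fixed linear combination of the logarithms of the layer counts cancels the unknown order and the unknown weight. What remains measures the displacement of the candidate. Where two clusters meet, we locate the boundary from the side of lower order, which has more data. We leave the margin of error on the side of higher order, which has fewer points to lose.

Section~\ref{sec:example} shows why distances between observations do not suffice, and explains the threshold informally. Section~\ref{sec:main} contains the assumptions, the procedure and the main theorem. Section~\ref{sec:ext} treats non-compact support and labelled data. Earlier work is discussed in Section~\ref{sec:connections} and limitations in Section~\ref{sec:conclusions}. The main theorem is proved in the appendix.

\section{An Illustrative Example}\label{sec:example}

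Return to Example~\ref{ex:circle} with equal orders. The sample thins out near the circle, but the two sides are not separated by distance.

\begin{proposition}\label{prop:nn}
In Example~\ref{ex:circle} with $K_1=K_2=K>0$, with probability tending to one, two observations in different clusters are each other's nearest neighbors.
\end{proposition}

\begin{proof}
Put $r=n^{-1/(K+2)}$, and center on the circle a number of order $1/r$ of disjoint discs of radius $10r$. In each, mark two discs of radius $r$, centered at distance $2r$ along the two normal directions. All these discs have mass of order $1/n$. Let $E_l$ be the event that the $l$th large disc contains exactly two observations, one in each marked disc. Such a pair has the required property. The multinomial formula shows that $P(E_l)$ is bounded below, and that $P(E_l\cap E_{l'})=(1+O(1/n))P(E_l)P(E_{l'})$ for $l\ne l'$. Chebyshev's inequality completes the proof.
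\end{proof}

Single linkage therefore fails at every height: a point of such a pair is either isolated or joined to the wrong side.

The following heuristic, which is not used in the proofs, shows why one can do better. To move a boundary of smoothness $\beta$ by $\delta$, one must move a patch of width $h=\delta^{1/\beta}$. At depth $y$, this changes a density of order $y^K$ by the relative amount $\delta/y$. A weight of smoothness $s$ can hide the change only beyond the depth $\rho=\delta^{1/(s+1)}$. The squared Hellinger distance between the two densities is thus about
\[
h^{d-1}\Big(\delta^{K+1}+\delta^2\int_\delta^{\rho}y^{K-2}\,dy\Big).
\]
The first term is the mass that changes sides. If $K>1$ and $s>0$, the second term dominates, so most of the information lies away from the empty region. The boundary can then be located so precisely that the remaining band of uncertainty may hold no observation at all.

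\section{Main Result for Compact Support}\label{sec:main}

Fix $d\ge2$, $\beta>1$, $s\in[0,\beta-1]$ and $L>1$. For $\alpha>0$, let $\|\cdot\|_\alpha$ be the H\"older norm that uses derivatives up to order $\lceil\alpha\rceil-1$. Let $\|\cdot\|_0$ be the supremum norm on continuous functions. We write $|A|$ for volume.

The class $\cF(L)$ consists of the densities on $M=[0,1]^d$ of the form
\[
f=\sum_{j=1}^J g_j\,(\psi_j)_+^{K_j},\qquad J\ge2,
\]
that satisfy two groups of assumptions.

\medskip\noindent(i) Global assumptions on the clusters

\noindent\textbf{A.1.} (Clusters) The sets $\Omega_j=\{x\in M:\psi_j(x)>0\}$ are nonempty, connected and disjoint.

\noindent\textbf{A.2.} (Smooth interior boundaries) We have $\|\psi_j\|_\beta\le L$ and $|\psi_j|+\|\nabla\psi_j\|\ge1/L$ on $M$, and $|\psi_j|\ge1/L$ on $\partial M$.

\medskip\noindent(ii) Local assumptions on the density

\noindent\textbf{A.3.} (Orders) We have $1/L\le K_j\le L$.

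\noindent\textbf{A.4.} (Weights) We have $g_j>0$ and $\|\log g_j\|_s\le L$.

\medskip
No separation is assumed, and the contact between two clusters is arbitrary. With $s=0$, A.4 says only that the continuous density is comparable to $\dist(x,S_0)^{K_j}$ on $\Omega_j$. This is the type of condition used in \cite{LMP}. The range $s\le\beta-1$ is natural, because two defining functions of one boundary differ by a factor of smoothness $\beta-1$.

\begin{definition}(Errors)
A procedure gives labels $\hat z_1,\dots,\hat z_n\in\mathbb N$ to an i.i.d.\ sample $X_1,\dots,X_n$ from $f$. Its \emph{number of errors} $\ell_n$ is the minimum, over permutations $\pi$ of $\mathbb N$, of the number of $i$ for which $\pi(\hat z_i)$ is not the index of the cluster containing $X_i$.
\end{definition}

\begin{definition}(Resolution)
For $K>0$ and $\epsilon>0$, put
\[
\tau(K)=K+1+\frac{d-1}{\beta}-\frac{s}{s+1}(K-1)_+,\qquad \delta_K(\epsilon)=\epsilon^{1/\tau(K)} .
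\]
\end{definition}

\begin{definition}(Contact volume and ambiguous mass)
For $i\ne j$, put $\Kl_{ij}=\min(K_i,K_j)$ and $\Ku_{ij}=\max(K_i,K_j)$. The \emph{contact volume} of the pair is
\[
V_{ij}(t)=\big|\{x\in M:\dist(x,\Omega_i)\le t,\ \dist(x,\Omega_j)\le t\}\big| .
\]
Its \emph{ambiguous mass} is
\[
\Phi_{ij}(\epsilon)=\delta^{\Ku_{ij}}\,V_{ij}(\delta),\qquad\text{where }\delta=\delta_{\Kl_{ij}}(\epsilon).
\]
We write $\Phi_f=\sum_{i<j}\Phi_{ij}$. The pair is \emph{exceptional} if $\Kl_{ij}=1$ and $s>0$.
\end{definition}

A lower bound cannot concern one density alone, since a procedure could have that density built in. We compare $f$ with densities whose geometry is no harder.

\begin{definition}(Comparison class)
For $f\in\cF(L)$, let $\cN(f)$ be the set of $\tilde f\in\cF(2L)$ that have the same $J$ and the same orders as $f$, and satisfy $\tilde V_{ij}(t)\le V_{ij}(A_0t)$ for all $t>0$ and $i\ne j$. The constant $A_0=A_0(d,\beta,s,L)\ge1$ is fixed in the appendix.
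\end{definition}

\subsection{Covering layers and the assignment procedure}\label{sec:procedure}

Write a point as $(z,y)\in\mathbb R^{d-1}\times\mathbb R$, where the $y$-axis is one of the $2d$ signed coordinate directions. A \emph{layer} is a set
\[
Q_p(a,b)=\{(z,y):z\in Q,\ a<y-p(z)\le b\},
\]
where $Q$ is an axis-parallel cube and $p$ is a polynomial of degree less than $\beta$. Let $\mu$ be the law of $X_1$ and $\mu_n$ the empirical measure. The \emph{empirical density} of a set $A$ is $\mu_n(A)/|A|$.

For $s>0$, let $EF(r)=F(2r)$, and define
\[
\cL=(E-1)^2\prod_{k=1}^{\lceil s\rceil-1}(E-2^k).
\]
This operator annihilates $\log r$ and all polynomials of degree less than $s$. It multiplies $1/r$ by a constant $\gamma\ne0$.

The tuning constants $B,r_0,l_0,N,A_1,\dots,A_4$ are fixed in the appendix. Put $\epsilon=B\log n/n$ and $t=\epsilon^{1/(4dL^2)}$.

\medskip\noindent\textbf{Step 1.} (Cores) Tile $M$ by closed cubes of side $1/\lceil t^{-2L^2}\rceil$. Let $U$ be the union of the tiles with empirical density at least $t^{3L/2}$. Keep the components of $U$ that contain a tile whose center is at distance at least $\sqrt t$ from $M\setminus U$. Call them $U_1,U_2,\dots$.

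\medskip\noindent\textbf{Step 2.} (Orders) Take a tile whose center is at distance between $\sqrt t$ and $2\sqrt t$ from $M\setminus U_j$. Write its empirical density as $t^{k/2}$, and let $\hat K_j$ be the point of $[1/L,L]$ nearest to $k$. Put $\hat\delta_j=\delta_{\hat K_j}(\epsilon)$.

\medskip\noindent\textbf{Step 3.} (Boundaries) Let $x\notin U_j$ be within $\sqrt t$ of $U_j$. Take $x$ as origin. As the $y$-axis, take the signed coordinate direction $e$ that maximizes $\dist(x+t^{1/4}e,M\setminus U_j)$. Put
\[
\delta=\hat\delta_j,\qquad h=\delta^{1/\beta},\qquad
\rho=\begin{cases}\delta^{1/(s+1)},&\hat K_j>1,\\ \delta,&\hat K_j\le1.\end{cases}
\]
Divide $W=[-h,h]^{d-1}$ into $N^{d-1}$ equal cubes $Q$. A \emph{candidate} is a polynomial $p$ in $z/h$, of degree less than $\beta$, whose coefficients lie in $\delta\mathbb Z$ and have absolute sum at most $r_0/4$. Choose a candidate $\hat p$ that passes the following tests for every $Q$.
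\begin{enumerate}
\item[(T1)] For each integer $l$ with $l_0\le l\le r_0/(2\rho)$, the empirical density of $Q_p(l\rho,(l+1)\rho)$ lies between $A_1^{-1}(l\rho)^{\hat K_j}$ and $A_1(l\rho)^{\hat K_j}$.
\item[(T2)] If $s>0$ and $\hat K_j>1$, then $m_n(r)=\mu_n(Q_p(r,2r))$ satisfies $|(\cL\log m_n)(A_2\rho)|\le A_3\delta/\rho$. An empty layer fails this test.
\end{enumerate}
Let $\hat\Omega_j$ consist of $U_j$ and all such points $x$ for which $\hat p(0)\le A_4\delta$.

\medskip\noindent\textbf{Step 4.} (Assignment) Among the indices $j$ with $x\in\hat\Omega_j$, assign $x$ to one with the smallest $\hat K_j$.

\medskip
All choices follow fixed orderings, and the label $1$ is used if a step cannot be completed. There are polynomially many tiles, candidates and layers. Labelling the sample therefore takes a number of elementary real operations that is polynomial in $n$, for fixed $d,\beta,s,L$.

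\subsection{Main result}

\begin{theorem}\label{thm:main}
Fix $q>1$. There are positive constants $c,C,n_0$ and tuning constants, depending only on $d,\beta,s,L,q$, such that the following holds for all $f\in\cF(L)$ and $n\ge n_0$.

\noindent(A) There is a nonrandom set $D\subset M$ with $\mu(D)\le C\,\Phi_f(C\log n/n)$ such that, with probability at least $1-n^{-q}$, the procedure of Section~\ref{sec:procedure} finds $J$ cores and, after renumbering, correctly assigns every point of $\{f>0\}\setminus D$. In particular,
\[
P_f(\ell_n>0)\le E_f\ell_n\le Cn\,\Phi_f(C\log n/n)+n^{1-q}.
\]

\noindent(B) Fix $i\ne j$. Put $\epsilon_n=1/n$, or $\epsilon_n=1/(n\log n)$ if the pair is exceptional. Every procedure satisfies
\begin{align*}
\sup_{\tilde f\in\cN(f)}E_{\tilde f}\,\ell_n&\ge cn\,\Phi_{ij}(\epsilon_n)-e^{-cn},\\
\inf_{\tilde f\in\cN(f)}P_{\tilde f}(\ell_n=0)&\le\exp\{-cn\,\Phi_{ij}(\epsilon_n)\}+e^{-cn}.
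\end{align*}
\end{theorem}

Appendix~\ref{app} contains the proof. Every $\tilde f\in\cN(f)$ has $\Phi_{\tilde f}(\epsilon)\le\Phi_f(C\epsilon)$. So the procedure, run with $2L$ in place of $L$, satisfies the bound of (A) uniformly on the class that appears in (B). The densities used to prove (B) converge uniformly to $f$.

Suppose that the closures of $\Omega_i$ and $\Omega_j$ meet. We say that the pair has \emph{contact exponent} $\lambda_{ij}$ if $V_{ij}(t)/t^{1+\lambda_{ij}}$ stays between positive constants as $t\to0$. A shared piece of boundary has exponent $0$. Two tangent balls have exponent $(d-1)/2$. Quadratic tangency along a compact submanifold of dimension $d_0$ gives $(d-1-d_0)/2$.

\begin{corollary}\label{cor:threshold}
Let $f\in\cF(L)$ have at least one touching pair, and suppose that every touching pair has a contact exponent. For these pairs, put
\[
\Theta_{ij}=\Ku_{ij}-\Kl_{ij}+\lambda_{ij}+\frac{s}{s+1}(\Kl_{ij}-1)_+,\qquad\Theta=\min\Theta_{ij}.
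\]
\begin{enumerate}
\item[(A)] If $\Theta>(d-1)/\beta$, then the procedure, run with $2L$, has $\inf_{\cN(f)}P(\ell_n=0)\to1$.
\item[(B)] If $\Theta<(d-1)/\beta$, then every procedure has $\inf_{\cN(f)}P(\ell_n=0)\to0$. If $\Theta_{ij}=(d-1)/\beta$ for a pair that is not exceptional, then every procedure has $\limsup_n\inf_{\cN(f)}P(\ell_n=0)<1$.
\end{enumerate}
In all cases, the minimax value of $E\ell_n$ over $\cN(f)$ equals, up to powers of $\log n$, the maximum over touching pairs of
\begin{equation}\label{eq:rate}
n^{\{(d-1)/\beta-\Theta_{ij}\}/\tau(\Kl_{ij})}.
\end{equation}
\end{corollary}

\begin{proof}
A pair that does not touch has $\Phi_{ij}(\epsilon)=0$ for small $\epsilon$. For a touching pair,
\[
\Ku_{ij}+1+\lambda_{ij}-\tau(\Kl_{ij})=\Theta_{ij}-(d-1)/\beta,
\]
so $n\Phi_{ij}(1/n)$ has the order \eqref{eq:rate}. A logarithmic factor in the argument changes this by a power of $\log n$. Apply Theorem~\ref{thm:main}, taking $q$ large for the last statement.
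\end{proof}

Three things work against the complexity $(d-1)/\beta$ of the boundary: unequal orders, thin contact and a smooth weight. For a shared boundary, a common order $K$ and $s=\beta-1$, exact recovery is possible if and only if
\[
(\beta-1)(K-1)>d-1 .
\]
For quadratic zeros this reads $\beta>d$.

\section{Non-compact Support and Labelled Data}\label{sec:ext}

When a cube containing $S_0$ is known, the tails of the density play no role.

\begin{corollary}
Let $f$ be a continuous density on $\mathbb R^d$ with $S_0$ in the interior of $M$. Suppose that its normalized restriction to $M$ satisfies the hypotheses of Corollary~\ref{cor:threshold}, with $\Theta>(d-1)/\beta$. Apply the procedure to the observations in $M$, and give all other observations the label of a fixed corner of $M$. Then $P(\ell_n=0)\to1$.
\end{corollary}

\begin{proof}
Since $d\ge2$, the complement of the interior of $M$ is connected, so it lies in one cluster. Given their number, which tends to infinity, the observations in $M$ are i.i.d.\ from the restriction. Apply Theorem~\ref{thm:main}(A). The set $D$ defined in \eqref{eq:D} avoids $\partial M$ for large $n$.
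\end{proof}

Theorem~\ref{thm:main}(A) also classifies a new observation, up to the names of the clusters, with error probability at most $C\Phi_f(C\log n/n)+n^{-q}$. Revealing all $n$ training labels can improve only the constants and the logarithms in the main term.

\begin{corollary}\label{cor:labels}
In the setting of Theorem~\ref{thm:main}(B), every classifier trained on $n$ labelled observations has error probability at least $c\,\Phi_{ij}(\epsilon_n)-e^{-cn}$ on a new observation, for some $\tilde f\in\cN(f)$.
\end{corollary}

This is proved at the end of the appendix.

\section{Connections to Existing Research}\label{sec:connections}

The question comes from \cite{LMP}. That paper introduces upper and lower orders at a zero-density region, and has an example with orders $2$ and $4$ on the two sides of a segment. There, a difference between the orders makes the sufficient conditions harder to meet. For assigning observations, Corollary~\ref{cor:threshold} shows that the difference is a help.

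In density-based clustering, Rinaldo and Wasserman \cite{RW} and Steinwart \cite{St} estimate components of level sets. Chaudhuri and Dasgupta \cite{CD} and Wang, Lu and Rinaldo \cite{WLR} estimate the cluster tree and separate subsets that lie sufficiently far above a valley. Azizyan et al.\ \cite{ACSW} bound the risk of mode clustering. Exact recovery has been proved under a gap between the clusters \cite{AC}, under deterministic separability conditions on the data \cite{MS}, and with a sharp threshold for Gaussian mixtures \cite{Nd}. We know of no earlier threshold for exact recovery of touching clusters in a nonparametric class.

The closest methods come from boundary estimation. For $s=0$ or $K\le1$, the resolution $n^{-1/\tau(K)}$ is the classical rate for a non-sharp support boundary, found in the plane by H\"ardle, Park and Tsybakov \cite{HPT}. See \cite{HVK,JMR} for regression with one-sided errors, including adaptation to the order. In one dimension, Hall \cite{Hall} showed that many order statistics locate a flat endpoint better than the extreme one does. Our gain for $K>1$ and $s>0$ is a multivariate form of that effect. Test (T2) combines Richardson extrapolation with the comparison of tail quantities at geometrically spaced levels, as in Pickands \cite{Pi}. These works treat the boundary of one population. Here the data are unlabelled, and another cluster may begin immediately across the boundary.

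The lower bound follows Assouad's method \cite{Ts}, arranged so that it also controls the probability of no error. Audibert and Tsybakov \cite{AT} obtained classification rates faster than $1/n$ from smoothness of the regression function. In our setting that function jumps at the boundary, and such rates come from the marginal density. Singh, Nowak and Zhu \cite{SNZ} studied how the value of unlabelled data depends on the margin between clusters. Corollary~\ref{cor:labels} covers margin zero for vanishing densities.

\section{Conclusions}\label{sec:conclusions}

A zero-density region of no volume can separate a sample well enough for every observation to be placed correctly, even when nearest neighbors lie on opposite sides. Under A.1--A.4, the ambiguous mass $\Phi_f$ governs the number of errors for any contact geometry. It gives a sharp threshold when the contact follows a power law.

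The result has limits. The two bounds differ by logarithmic factors, and we have not settled equality in the threshold for exceptional pairs. The procedure uses $\beta$, $s$ and $L$, and its search over candidates is designed for the proof rather than for practice. Smooth boundaries exclude corners and triple junctions. Orders that vary along a boundary, and the dependent draws proposed in \cite{LMP}, are not treated.

\appendix
\section{Proof of Main Theorem}\label{app}

Throughout, $n$ is large. Constants $c,C$ depend on $d,\beta,s,L$, and on a tuning constant only after it has been fixed. We write $a\asymp b$ for $cb\le a\le Cb$, and put $\Sigma_j=\{\psi_j=0\}$. This set is nonempty because $J\ge2$.

\begin{lemma}\label{lem:geom}
Let $f\in\cF(L)$.
\begin{enumerate}
\item[(a)] We have $|\psi_j|\asymp\dist(\cdot,\Sigma_j)$. For $0<a\le c$, the set $\{\psi_j\ge a\}$ is nonempty and connected, and each point of $\Omega_j$ is within $Ca$ of it. Also $J\le C$, and
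\begin{equation}\label{eq:crude}
c\dist(x,S_0)^L\le f(x)\le C\dist(x,S_0)^{1/L}.
\end{equation}
\item[(b)] No ball of radius $c$ meets three clusters.
\item[(c)] Fix $c_0>0$, on which the constants in this part may depend. Suppose that $|\psi_j(x)|\le c$ and $\partial_e\psi_j(x)\ge c_0$. Take $x$ as origin and $e$ as the $y$-axis. There are constants $r_0,r_1>0$ such that, in the box $\{\|z\|_\infty\le r_1,\ |y|\le r_0\}\subset M$,
\begin{equation}\label{eq:local}
\Omega_j=\{y>u(z)\},\qquad f=G(z,y)\,(y-u(z))^{K_j}\ \text{ on }\Omega_j .
\end{equation}
Here $\|u\|_\beta\le C$, $|u(0)|\le C|\psi_j(x)|$, and $\|\log G\|_s\le C$ on the whole box.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $\{|\psi_j|\le1/(2L)\}$ is at distance at least $c$ from $\partial M$, and $\|\nabla\psi_j\|\ge1/(2L)$ on it. Choose a smooth vector field $w$ with $\|w\|\le C$ and $w\cdot\nabla\psi_j\ge1$ there. Its flow takes a point $x$ of this set to $\Sigma_j$ along a path of length at most $C|\psi_j(x)|$. With the Lipschitz bound, this gives the first claim. The flow also retracts $\Omega_j$ onto $\{\psi_j\ge a\}$, moving points by at most $Ca$. In particular each cluster contains a ball of radius $c$, so $J\le C$. Finally, $\dist(x,S_0)=\dist(x,\Sigma_j)$ on $\Omega_j$, which gives \eqref{eq:crude}.

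(b) If $B(x,r^2)$ meets three clusters, then $x$ is within $r^2$ of their three boundaries. For a small constant $r$, Taylor's formula shows that each cluster fills at least $2/5$ of $B(x,r)$. This contradicts disjointness.

(c) The implicit function theorem gives $u$. We have $\psi_j=(y-u)v$, where
\[
v(z,y)=\int_0^1\partial_y\psi_j\big(z,u(z)+\theta(y-u(z))\big)\,d\theta .
\]
On a small box $v\ge c_0/2$ and $\|v\|_{\beta-1}\le C$. Take $G=g_jv^{K_j}$, and use $s\le\beta-1$.
\end{proof}

\subsection*{Part (A) (Upper bound)}

\noindent\textbf{Step 1. Counts.} A layer is defined by boundedly many polynomial inequalities of bounded degree, so the layers have finite VC dimension $v$. We use the relative deviation inequalities \cite[Theorem 5.1]{BBL}: each of the events
\[
\sup_A\frac{\mu(A)-\mu_n(A)}{\sqrt{\mu(A)}}>a,\qquad \sup_A\frac{\mu_n(A)-\mu(A)}{\sqrt{\mu_n(A)}}>a
\]
has probability at most $4(2n+1)^ve^{-na^2/4}$. Let $\eta\in(0,1]$, to be chosen below. For $B$ large in terms of $\eta$ and $q$, with probability at least $1-n^{-q}$,
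\begin{equation}\label{eq:vc}
\big|\sqrt{\mu_n(A)}-\sqrt{\mu(A)}\big|\le\eta\sqrt\epsilon\qquad\text{for all layers }A .
\end{equation}
The tiles are layers up to null sets. We work on this event, and the rest of the argument is deterministic.

\medskip\noindent\textbf{Step 2. Cores, orders and directions.} A tile has volume of order $\epsilon^{1/2}$. By \eqref{eq:vc}, the square roots of its empirical and average densities differ by at most $C\epsilon^{1/4}\le Ct^L$. By \eqref{eq:crude}, a tile that meets $S_0$ has empirical density at most $Ct^{2L}$. A tile that contains a point at distance at least $t$ from $S_0$ has empirical density at least $ct^L$. Hence
\[
\{\dist(\cdot,S_0)\ge t\}\subset U\subset\{f>0\}.
\]
Each component of $U$ lies in one cluster. The connected set $\{\psi_j\ge Ct\}$ lies in one component, which is kept. Conversely, a kept component inside $\Omega_j$ contains a point with $\psi_j\ge c\sqrt t\ge Ct$, so it is that one. Thus there are $J$ cores and, after renumbering,
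\begin{equation}\label{eq:cores}
\{\psi_j\ge Ct\}\subset U_j\subset\Omega_j,\qquad
\big|\dist(\cdot,M\setminus U_j)-\dist(\cdot,M\setminus\Omega_j)\big|\le Ct .
\end{equation}

The tile used to define $\hat K_j$ exists, since $\dist(\cdot,M\setminus U_j)$ is Lipschitz and ranges from $0$ to at least $c$. By \eqref{eq:cores}, its empirical density is comparable to $t^{K_j/2}$. Therefore
\begin{equation}\label{eq:K}
|\hat K_j-K_j|\le C/\log(1/\epsilon).
\end{equation}
In particular $r^{K_j}\asymp r^{\hat K_j}$ for $\epsilon\le r\le C$. Note that $\hat\delta_j\ge\epsilon$, because $\tau>1$.

Let $x\notin U_j$ be within $\sqrt t$ of $U_j$. By Lemma~\ref{lem:geom}(a), every point of $\Omega_j\setminus U_j$ is of this kind. We have $|\psi_j(x)|\le C\sqrt t$, so for every direction $e$,
\[
\psi_j(x+t^{1/4}e)=t^{1/4}\big(\partial_e\psi_j(x)+o(1)\big).
\]
Some signed coordinate direction has $\partial_e\psi_j(x)\ge c$. Since $\dist(\cdot,M\setminus\Omega_j)\asymp(\psi_j)_+$, \eqref{eq:cores} shows that the chosen direction has $\partial_e\psi_j(x)\ge c_0$ for a constant $c_0>0$. So \eqref{eq:local} applies, and this fixes $r_0$.

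\medskip\noindent\textbf{Step 3. The first test.} Fix such $x$ and $j$, and write $K=K_j$ and $\hat K=\hat K_j$. We call $y-u(z)$ the \emph{depth} of $(z,y)$. All tested layers lie in the box of \eqref{eq:local}. The definition of $\tau$ gives
\[
h^{d-1}\rho^{\hat K+1}=\epsilon\,(\rho/\delta)^2 .
\]
Consider a layer $A$ over one of the cubes $Q$, with thickness at least $\rho$ and all depths at least $\rho$. Its mass is at least $cN^{1-d}\epsilon(\rho/\delta)^2$. Once $N$ is fixed, we choose $\eta$ so small that \eqref{eq:vc} gives, for all such layers,
\begin{equation}\label{eq:rel}
|\log\mu_n(A)-\log\mu(A)|\le\delta/\rho\le1 .
\end{equation}

Round the coefficients of the Taylor polynomial of $u$ at $0$, written in the variable $z/h$. Since $u(0)\to0$ and $h\to0$, this gives a candidate $p_0$ with $\sup_W|p_0-u|\le C_0\delta$, where $C_0\ge1$. Put $l_0=\lceil2C_0\rceil$. For $l\ge l_0$, the depths in $Q_{p_0}(l\rho,(l+1)\rho)$ lie in $[l\rho/2,2l\rho]$. By \eqref{eq:local}, \eqref{eq:K} and \eqref{eq:rel}, $p_0$ passes (T1) for a constant $A_1$ that does not depend on $N$.

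Now let $p$ be any candidate, and put $\Delta=\sup_W|p-u|\le r_0/4+o(1)$. Let $Q^*$ be a cube in which the supremum is attained. By Markov's inequality, the polynomial $p-p_0$ has gradient at most $C(\Delta+\delta)/h$ on $W$. Hence, for one choice of sign,
\begin{equation}\label{eq:osc}
|p-u\mp\Delta|\le\theta\ \text{ on }Q^*,\qquad\text{where }\theta=C\Delta/N+C\delta .
\end{equation}
Suppose that $\Delta>C_1\rho$. If $N$ and $C_1$ are large, then $\theta\le\Delta/2$, and we show that $p$ fails (T1) on $Q^*$.
\begin{itemize}
\item Suppose that $p-u$ is close to $\Delta$. The layer with $l=l_0$ has depths at least $\Delta/2$, so its empirical density is at least $c(C_1\rho)^{\hat K}$. Since $\hat K\ge1/L$, this exceeds $A_1(l_0\rho)^{\hat K}$ when $C_1$ is large.
\item Suppose that $p-u$ is close to $-\Delta$. Take $l=\lceil(\Delta+\theta)/\rho\rceil+1$, which is in the tested range. This layer lies in $\Omega_j$, with depths between $\rho$ and $2\theta+3\rho$, while $l\rho\ge\Delta$. Its empirical density is at most $C(1/N+1/C_1)^{\hat K}(l\rho)^{\hat K}$. This is less than $A_1^{-1}(l\rho)^{\hat K}$ when $N$ and $C_1$ are large.
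\end{itemize}
Both layers lie inside $\Omega_j$, so a neighboring cluster cannot affect the argument. Fix $N$ and $C_1\ge1$, and then $\eta$ and $B$. Every candidate that passes (T1) has $\Delta\le C_1\rho$. If $s=0$ or $\hat K\le1$, then $\rho=\delta$, and we have shown that $\Delta\le C_1\delta$.

\medskip\noindent\textbf{Step 4. The second test.} Let $s>0$ and $\hat K>1$, so that $\rho^s=\delta/\rho$. Put $R=A_2\rho$, with $A_2\ge2C_1$. Let $p$ pass (T1), so that $\Delta\le R/2$. For any of the cubes $Q$ and for $R\le r\le2^{\lceil s\rceil+1}R$, the mass $m(r)=\mu(Q_p(r,2r))$ equals
\[
r^{K+1}\int_Q\int_1^2G(z,p(z)+rv)\,v^K\Big(1+\frac{p(z)-u(z)}{rv}\Big)^K dv\,dz .
\]
For $0\le r\le r_0/4$, define
\begin{align*}
\Gamma(r)&=\frac1{|Q|}\int_Q\int_1^2G(z,p(z)+rv)\,v^K\,dv\,dz,\\
a(r)&=\frac{K}{|Q|\,\Gamma(r)}\int_Q\int_1^2G(z,p(z)+rv)\,v^{K-1}\,(p(z)-u(z))\,dv\,dz .
\end{align*}
Then $\|\log\Gamma\|_s\le C$, $|a(r)|\le C\Delta$ and $|a(r)-a(0)|\le C\Delta r^{\min(s,1)}$. Expanding the power and taking logarithms gives
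\[
\log m(r)=(K+1)\log r+\log|Q|+\log\Gamma(r)+\frac{a(r)}r+O(\Delta^2/R^2).
\]
On the range of $r$ in use, $\log\Gamma$ is within $CR^s=CA_2^s\delta/\rho$ of a polynomial of degree less than $s$. Apply $\cL$, and use \eqref{eq:rel} to replace $m$ by $m_n$. This gives
\begin{equation}\label{eq:filter}
\Big|(\cL\log m_n)(R)-\frac{\gamma\,a(0)}R\Big|
\le C\Big(\frac{C_1}{A_2}+R^{\min(s,1)}\Big)\frac\Delta R+C(1+A_2^s)\frac\delta\rho ,
\end{equation}
where $C$ does not depend on $A_2$.

If $\Delta>C_1\delta$, then $\theta\le\Delta/2$ in \eqref{eq:osc}. So $p-u$ has one sign and size at least $\Delta/2$ on $Q^*$, and $|\gamma a(0)|\ge c_1\Delta$ for that cube. Fix $A_2$ so large that the first term on the right of \eqref{eq:filter} is at most $c_1\Delta/(2R)$.

For $p_0$ we have $\Delta\le C_0\delta$, and \eqref{eq:filter} bounds the statistic by $C\delta/\rho$ on every cube. Fix $A_3$ so that $p_0$ passes (T2). If a candidate passes both tests and has $\Delta>C_1\delta$, then \eqref{eq:filter} on $Q^*$ gives
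\[
\frac{c_1\Delta}{2R}\le\big(A_3+C(1+A_2^s)\big)\frac\delta\rho ,
\]
and so $\Delta\le C\delta$.

Thus, in every case, $\hat p$ exists and $|\hat p(0)-u(0)|\le A_4\delta$ for a constant $A_4$, which we now fix. The point $x$ lies in $\Omega_j$ exactly when $u(0)<0$. Hence
\begin{equation}\label{eq:outer}
\Omega_j\subset\hat\Omega_j\subset\{x:\dist(x,\Omega_j)\le2A_4\hat\delta_j\}.
\end{equation}

\medskip\noindent\textbf{Step 5. Assignment.} Suppose that $x\in\Omega_j$ is assigned to $i\ne j$. By \eqref{eq:outer}, $x$ belongs to both $\hat\Omega_i$ and $\hat\Omega_j$. So $\hat K_i\le\hat K_j$, and
\[
\dist(x,\Sigma_j)\le\dist(x,\Omega_i)\le C\hat\delta_i .
\]
By \eqref{eq:K}, both $|\hat K_i-\Kl_{ij}|$ and $|K_j-\Ku_{ij}|$ are at most $C/\log(1/\epsilon)$. Put $\delta_{ij}=\delta_{\Kl_{ij}}(\epsilon)$. Since $1/\tau$ is Lipschitz, $\hat\delta_i\asymp\delta_{ij}$, and $f(x)\le C\hat\delta_i^{K_j}\le C\delta_{ij}^{\Ku_{ij}}$. Therefore $x$ lies in the nonrandom set
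\begin{equation}\label{eq:D}
D=\bigcup_{i<j}\Big\{x:\ \dist(x,\Omega_i)\le C\delta_{ij},\ \dist(x,\Omega_j)\le C\delta_{ij},\ f(x)\le C\delta_{ij}^{\Ku_{ij}}\Big\}.
\end{equation}
Its mass is at most $C\sum_{i<j}\delta_{ij}^{\Ku_{ij}}V_{ij}(C\delta_{ij})\le C\Phi_f(C\epsilon)$. Finally $E\ell_n\le n\mu(D)+n^{1-q}$. \qed

\subsection*{Part (B) (Lower bound)}

Number the pair as $1,2$, with $K_1\le K_2$. Let $\zeta>0$ be a small constant, and put
\[
\delta=\delta_{K_1}(\epsilon_n),\qquad h=(\delta/\zeta)^{1/\beta},\qquad\rho=(\delta/\zeta)^{1/(s+1)} .
\]
Then $\delta/\zeta\le\rho\le h$, and $\delta=o(h)$. Let $T$ be the set of points within $\delta$ of both clusters, so that $|T|=V_{12}(\delta)$. We may assume that $|T|>0$. On $T$ we have $|\psi_1|,|\psi_2|\le C\delta$.

\medskip\noindent\textbf{Step 1. Cells.} Take a maximal $h/2$-separated subset of $T$, and split it into boundedly many $5h$-separated sets. One of these, $\{x_l\}$, satisfies $\sum_l|T\cap B(x_l,h/2)|\ge c|T|$. The \emph{cells} $B(x_l,2h)$ are disjoint and lie in $M$. By Lemma~\ref{lem:geom}(b), they are at distance at least $c$ from all other clusters.

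Translate $T\cap B(x_l,h/2)$ by a large constant multiple of $\delta$ in the direction of $\nabla\psi_2(x_l)$. For a constant $B_1$, the image lies in
\[
R_l=\{x\in B(x_l,h):\ \psi_2(x)\ge\delta,\ \psi_1(x)\ge-B_1\delta\}.
\]
Within a cell, the level sets of $\psi_1$ and $\psi_2$ are Lipschitz graphs, of area at most $Ch^{d-1}$. Hence
\begin{equation}\label{eq:R}
\sum_l|R_l|\ge cV_{12}(\delta),\qquad |R_l|\le C\delta h^{d-1}.
\end{equation}

\medskip\noindent\textbf{Step 2. Moving the boundaries.} On $\Omega_2$ we have $\dist(\cdot,\Sigma_2)\le\dist(\cdot,\Sigma_1)$. Lemma~\ref{lem:geom}(a) thus gives a constant $B_0$ with $\psi_2\le B_0(\psi_1)_-$ on $M$. Put $b_1=B_1+1$ and $b_2=-(B_0b_1+1)$. These constants do not depend on $\zeta$.

Let $\phi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. For a binary vector $\omega=(\omega_l)$, put
\[
\phi_\omega(x)=\sum_l\omega_l\,\phi\Big(\frac{x-x_l}h\Big),\qquad \psi_j^\omega=\psi_j+b_j\delta\phi_\omega\quad(j=1,2).
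\]
The other clusters are unchanged. The perturbations have $\|\cdot\|_\beta$-norm at most $C\zeta$, and tend to zero in $C^1$. So A.2 holds with $2L$ when $\zeta$ is small. Zero is a regular value all along the segment from $\psi_j$ to $\psi_j^\omega$. The new clusters are therefore isotopic to the old ones, and are connected.

Suppose that $\psi_1^\omega(x)\ge-a$ and $\psi_2^\omega(x)\ge-a$ for some $a\ge0$. Then $(\psi_1)_-\le b_1\delta\phi_\omega+a$ at $x$, and so
\[
-a\le\psi_2^\omega(x)\le B_0a-\delta\phi_\omega(x).
\]
Taking $a=0$ shows that the new clusters are disjoint. In general we get $\delta\phi_\omega(x)\le Ca$, and hence $\psi_1(x),\psi_2(x)\ge-Ca$. So a point within $t$ of both new clusters is within $Ct$ of both old ones.

For the remaining pairs, $\Omega_2$ only shrinks, and $\Omega_1$ grows by at most $C\delta$ at distance at least $c$ from all other clusters. That growth affects their contact volumes only for $t\ge c/2$, where it is covered by doubling $t$. We can therefore fix $A_0$ so that $V_{ij}^\omega(t)\le V_{ij}(A_0t)$ for all pairs and all $t$.

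\medskip\noindent\textbf{Step 3. Hiding the move.} Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $j=1,2$, put
\[
\Lambda_j^\omega=g_j\,\big(\psi_j+b_j\delta\phi_\omega\,\chi(\psi_j/\rho)\big)_+^{K_j}.
\]
Take $\zeta$ so small that $|b_j|\delta\le\rho/2$. Then $\Lambda_j^\omega=g_j(1-w_j)^{K_j}(\psi_j^\omega)_+^{K_j}$, where
\[
w_j=\frac\delta\rho\,F_j\Big(\frac{\psi_j}\rho,\phi_\omega\Big),\qquad
F_j(a,v)=\frac{b_jv\,(1-\chi(a))}{a+b_jv\,\delta/\rho},
\]
and $F_j=0$ for $a\le1$. The function $F_j$ has bounded derivatives of every order on $\mathbb R\times[0,1]$. As functions of $x/\rho$, both $\psi_j/\rho$ and $\phi_\omega$ have gradients of bounded $\|\cdot\|_{\beta-1}$-norm, because $\rho\le h$. Rescaling gives $\|w_j\|_s\le C\delta\rho^{-1-s}=C\zeta$.

Let $\Lambda^\omega$ be $f$ with its first two summands replaced by $\Lambda_1^\omega$ and $\Lambda_2^\omega$. It converges to $f$ uniformly in $x$ and $\omega$, so its integral $Z_\omega$ tends to $1$. Fix $\zeta$ small. Then $f^\omega=\Lambda^\omega/Z_\omega$ satisfies A.1--A.4 with $2L$, and belongs to $\cN(f)$.

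On the $l$th cell, $\Lambda_j^\omega$ depends only on $\omega_l$. Write its two values as $\Lambda_j^0$ and $\Lambda_j^1$. Where $|\psi_j|\le2|b_j|\delta$, both are at most $C\delta^{K_j}$. Where $2|b_j|\delta\le\psi_j\le2\rho$, their square roots differ by at most $C\delta\psi_j^{K_j/2-1}$. Elsewhere they agree. Since $K_1\le K_2$, the coarea formula gives
\begin{equation}\label{eq:hell}
\sum_{j=1}^2\int_{B(x_l,2h)}\Big(\sqrt{\Lambda_j^1}-\sqrt{\Lambda_j^0}\Big)^2
\le Ch^{d-1}\Big(\delta^{K_1+1}+\delta^2\int_\delta^{2\rho}y^{K_1-2}\,dy\Big)\le\frac Cn .
\end{equation}
Indeed, the middle expression is at most $C\delta^{\tau(K_1)}=C\epsilon_n$, with an extra factor $\log n$ if the pair is exceptional.

The set $R_l$ lies in the second cluster if $\omega_l=0$, and in the first if $\omega_l=1$. In both cases,
\begin{equation}\label{eq:onR}
c\,\delta^{K_2}\le\Lambda^\omega\le C\delta^{K_1}\ \text{ on }R_l,\qquad
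\int_{R_l}\Lambda^\omega\le C\delta^{K_1+1}h^{d-1}\le\frac Cn .
\end{equation}

\medskip\noindent\textbf{Step 4. Reduction to independent cells.} Fix in each cluster a ball of radius $c$ on which $\psi_j\ge c$. These balls avoid the cells. Except with probability $e^{-cn}$, each contains more than $2c_2n$ observations, for a constant $c_2\in(0,1)$.

Given a procedure, permute its labels so as to minimize the number of errors inside these balls. Suppose that $\ell_n<c_2n$. Then every ball has an observation that is correct under both this permutation and an optimal one, so the two permutations make the same errors on the whole sample. If instead $\ell_n\ge c_2n$, there are at most $n\le\ell_n/c_2$ errors. Either way, the renamed procedure makes at most $\ell_n/c_2$ errors, with no further permutation.

Generate the sample as the first $n$ arrivals of a Poisson process on $M\times[0,\infty)$ with intensity $\Lambda^\omega(x)\,dx\,dt$. Their locations are i.i.d.\ from $f^\omega$. Except with probability $e^{-cn}$, they include all arrivals before time $n/4$, and all occur before time $4n$. We obtain a rule that observes the process up to time $4n$ and labels the arrivals before time $n/4$. Let $Y$ be the number of cells in which it makes an error. Outside an event of probability $e^{-cn}$, we have $Y\le\ell_n/c_2$. Also $Y$ is bounded by a power of $n$.

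\medskip\noindent\textbf{Step 5. The Bayes error.} Give $\omega$ the uniform prior. The pairs formed by $\omega_l$ and the data in cell $l$ are independent, and the data outside the cells are independent of them. So the posterior is a product, and $\pi_l=P(\omega_l=1\mid\text{data})$ depends only on cell $l$.

Let $E_l$ be the event that $R_l$ receives exactly one arrival before time $n/4$. Any label given to that arrival is wrong for at least one value of $\omega_l$. With $\xi_l=\mathbf 1_{E_l}\min(\pi_l,1-\pi_l)$, it follows that
\[
E(Y\mid\text{data})\ge\sum_l\xi_l,\qquad P(Y=0\mid\text{data})\le\prod_l(1-\xi_l).
\]
The $\xi_l$ are independent. Hence $EY\ge\sum_lE\xi_l$ and $P(Y=0)\le\exp(-\sum_lE\xi_l)$.

Let $P^0$ and $P^1$ be the two laws of the data in cell $l$. Then $E\xi_l=\frac12\int_{E_l}\min(dP^0,dP^1)$. Split these data into the process on $R_l\times[0,n/4]$ and the independent remainder, and use $\min(ab,a'b')\ge\min(a,a')\min(b,b')$. By \eqref{eq:onR}, the first part contributes at least
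\[
e^{-C}\,\frac n4\int_{R_l}\min(\Lambda^0,\Lambda^1)\ge cn\,\delta^{K_2}|R_l| .
\]
For the remainder, Poisson processes with intensities $\lambda$ and $\lambda'$ have Hellinger affinity $\exp\{-\frac12\int(\sqrt\lambda-\sqrt{\lambda'})^2\}$. This is at least $c$ by \eqref{eq:hell}, since forgetting the labels can only increase the affinity. Le Cam's inequality $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$ \cite[Lemma 2.3]{Ts} shows that the remainder contributes at least $c$. By \eqref{eq:R},
\[
\sum_lE\xi_l\ge cn\,\delta^{K_2}V_{12}(\delta)=cn\,\Phi_{12}(\epsilon_n).
\]
Together with Step 4, this gives both inequalities of (B) on average over $\omega$. Since every $f^\omega$ lies in $\cN(f)$, the proof is complete. \qed

\begin{proof}[Proof of Corollary~\ref{cor:labels}]
The left side of \eqref{eq:hell} is the squared Hellinger distance between the labelled intensities. So the affinity for one cell is still at least $c$ when the labelled process is observed up to time $4n$. Under the uniform prior, any classifier based on that process therefore misclassifies each fixed $x\in R_l$ with probability at least $c$. By \eqref{eq:onR}, $f^\omega\ge c\,\delta^{K_2}$ on $R_l$ for every $\omega$. Integrating over the sets $R_l$ and using \eqref{eq:R} gives an average error probability of at least $c\,\Phi_{12}(\epsilon_n)$. The process contains $n$ labelled observations, except with probability $e^{-cn}$.
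\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} E. Arias-Castro, Clustering based on pairwise distances when the data is of mixed dimensions, \emph{IEEE Trans. Inform. Theory} 57 (2011).
\bibitem{AT} J.-Y. Audibert and A. B. Tsybakov, Fast learning rates for plug-in classifiers, \emph{Ann. Statist.} 35 (2007).
\bibitem{ACSW} M. Azizyan, Y.-C. Chen, A. Singh and L. Wasserman, Risk bounds for mode clustering, preprint (2015).
\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi, Theory of classification: a survey of some recent advances, \emph{ESAIM Probab. Stat.} 9 (2005).
\bibitem{CD} K. Chaudhuri and S. Dasgupta, Rates of convergence for the cluster tree, \emph{Advances in Neural Information Processing Systems} 23 (2010).
\bibitem{Hall} P. Hall, On estimating the endpoint of a distribution, \emph{Ann. Statist.} 10 (1982).
\bibitem{HVK} P. Hall and I. Van Keilegom, Nonparametric ``regression'' when errors are positioned at end-points, \emph{Bernoulli} 15 (2009).
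\bibitem{HPT} W. H\"ardle, B. U. Park and A. B. Tsybakov, Estimation of non-sharp support boundaries, \emph{J. Multivariate Anal.} 55 (1995).
\bibitem{JMR} M. Jirak, A. Meister and M. Rei\ss, Adaptive function estimation in nonparametric regression with one-sided errors, \emph{Ann. Statist.} 42 (2014).
\bibitem{LMP} H. Luo, S. N. MacEachern and M. Peruggia, Asymptotics of lower dimensional zero-density regions, arXiv:2006.02568.
\bibitem{MS} K. Mazooji and I. Shomorony, Guaranteed recovery of unambiguous clusters, arXiv:2501.13093.
\bibitem{Nd} M. Ndaoud, Sharp optimal recovery in the two component Gaussian mixture model, \emph{Ann. Statist.} 50 (2022).
\bibitem{Pi} J. Pickands, Statistical inference using extreme order statistics, \emph{Ann. Statist.} 3 (1975).
\bibitem{RW} A. Rinaldo and L. Wasserman, Generalized density clustering, \emph{Ann. Statist.} 38 (2010).
\bibitem{SNZ} A. Singh, R. Nowak and X. Zhu, Unlabeled data: now it helps, now it doesn't, \emph{Advances in Neural Information Processing Systems} 21 (2008).
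\bibitem{St} I. Steinwart, Fully adaptive density-based clustering, \emph{Ann. Statist.} 43 (2015).
\bibitem{Ts} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{WLR} D. Wang, X. Lu and A. Rinaldo, DBSCAN: optimal rates for density based clustering, arXiv:1706.03113.
\end{thebibliography}

\end{document}
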